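\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title[Entropy dissipation via a linear energy estimate]{Entropy dissipation via a linear energy estimate: Non-reversible stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Feng and Li on the exponential decay of relative Fisher information for non-reversible diffusions, with the same rate. The proof is an energy estimate for the square root of the relative density. In a frame aligned with the gradient, the nonlinear term involves one entry of the Hessian, and the non-gradient drift involves only other entries. The theorem therefore reduces to an elementary linear inequality, which also yields the Poincar\'e inequality. Two examples show that the original statement needs a sign correction and a hypothesis on the boundary, such as convexity.
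\end{abstract}
\maketitle

\section{Introduction}
Explicit rates of convergence for non-reversible diffusions are of interest in sampling and in the study of functional inequalities. Let $\pi=e^{-U}$ be the invariant density of the stochastic differential equation (SDE)
\begin{equation}\label{SDE}
dX_t=b(X_t)\,dt+\sqrt2\,dB_t,\qquad b=-\nabla U-\gamma .
\end{equation}
When $\gamma=0$, the method of Bakry and \'Emery \cite{BE} turns a positive lower bound on $\nabla^2U$ into exponential decay of the relative Fisher information. When $\gamma\neq0$, Arnold and Carlen \cite{AC} obtain this decay from a tensor containing $\nabla\gamma$; see also \cite{ACJ,FJ}. Feng and Li \cite[Theorem 1]{FL} found a different tensor $\mathfrak R$, in which $\gamma$ is not differentiated.

This paper gives a simpler proof of their theorem. We derive it from a linear inequality for the generator that has one square to spare. This square is exactly what is needed to pass from the Dirichlet integral to the Fisher information.

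The proof in \cite{FL} differentiates the Fisher information in the variable $\log(p/\pi)$, against the moving weight $p$, and organizes the result by an information Gamma calculus. The only other proof we know is its extension to degenerate diffusions in \cite{FL2}; the calculus is developed further in \cite{BFL,FZL}. The work closest to ours in method is that of Dolbeault, Nazaret and Savar\'e \cite[Section 1.1]{DNS}, who treat $\gamma=0$. From them we take the square root substitution and its combination with Reilly's formula \cite{Re,Gr} on convex domains. The idea of absorbing the drift terms into the squared Hessian is due to \cite{FL}. Splitting a Hessian along the gradient is a classical device; see, for instance, \cite{SZ}. Our contribution is the observation that this splitting separates the drift from the nonlinearity.

Section \ref{sec2} states the theorem and section \ref{sec3} proves it. Section \ref{sec4} deduces the Poincar\'e inequality. Section \ref{sec5} justifies two corrections to the statement in \cite{FL}. The appendix covers domains whose boundary is not smooth.

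\section{Main result}\label{sec2}

\subsection{Notations}
Let $\Omega\subset\mathbb R^d$ be a compact convex domain with outer unit normal $n$. Let $U$ and $\gamma$ be smooth in a neighborhood of $\Omega$, and let $d\pi=e^{-U}dx$ be a probability measure on $\Omega$. Integrals are over $\Omega$ unless marked otherwise. We write $(\cdot,\cdot)$ for the Euclidean inner product and $M(\xi,\eta)=(M\xi,\eta)$ for a matrix $M$.

The density $p_t$ of \eqref{SDE}, reflected at the boundary, solves the Fokker--Planck equation with the Neumann (zero flux) condition:
\begin{equation}\label{FPE}
\partial_tp=\nabla\cdot(\nabla p-pb)\ \text{ in }\Omega,\qquad (\nabla p-pb,n)=0\ \text{ on }\partial\Omega .
\end{equation}
The flux of $\pi$ is $\nabla\pi-\pi b=\pi\gamma$. So the standing assumption that $\pi$ is invariant reads
\begin{equation}\label{inv}
\nabla\cdot(\pi\gamma)=0\ \text{ in }\Omega,\qquad(\gamma,n)=0\ \text{ on }\partial\Omega .
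\end{equation}
The relative Fisher information is
\[
\mathcal I(p\|\pi)=\int\Big\|\nabla\log\frac p\pi\Big\|^2p\,dx=4\int\Big\|\nabla\sqrt{\frac p\pi}\Big\|^2d\pi .
\]
As usual, the last expression defines it for a general density, with the value $+\infty$ if $\sqrt{p/\pi}\notin H^1$.

\subsection{Main results}
\begin{definition}[Feng--Li tensor]
Set $\mathfrak R=\nabla^2U+A$, where $A$ is the symmetric matrix function given by
\begin{equation}\label{A}
A(\xi,\xi)=-(\gamma,\xi)(\nabla U,\xi)-\frac{2d-3}{8}(\gamma,\xi)^2-\frac18\|\gamma\|^2\|\xi\|^2,\qquad\xi\in\mathbb R^d .
\end{equation}
\end{definition}

\begin{theorem}[Fisher information dissipation]\label{thm1}
Let $\lambda>0$, and assume that
\begin{equation}\label{C}
\mathfrak R\succeq\lambda\mathbb I\quad\text{on }\Omega .
\end{equation}
Then, for every probability density $p_0$ and every $t\geq0$, the solution of \eqref{FPE} satisfies
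\[
\mathcal I(p_t\|\pi)\leq e^{-2\lambda t}\,\mathcal I(p_0\|\pi).
\]
\end{theorem}

The linear inequality behind this theorem also gives \cite[Theorem 4]{FL}.

\begin{theorem}[Non-reversible Poincar\'e inequality]\label{thm2}
Under \eqref{C}, every $h\in C^\infty(\Omega)$ satisfies
\[
\int\Big(h-\int h\,d\pi\Big)^2d\pi\leq\frac1\lambda\int\Big(\|\nabla h\|^2-h\,(\gamma,\nabla h)\Big)d\pi .
\]
\end{theorem}

\begin{remark}[Comparison with the original statement]\label{rem1}
Theorem \ref{thm1} differs from the printed \cite[Theorem 1]{FL} in two places. Both changes are corrections.

(i) The matrix $A$ is that of \cite[Definition 1]{FL}, but there $\mathfrak R$ is printed as $\nabla^2U-A$. The proof of Lemma 6 and the example in \cite{FL} both compute $\nabla^2U+A$. With the printed sign the theorem is false, by Example \ref{ex2}.

(ii) Convexity of $\Omega$ is not mentioned in \cite{FL}. The proof there omits a boundary integral, which is a positive multiple of the one in \eqref{Reilly} below for $h=\sqrt{p/\pi}$. On a smooth domain we use convexity only to give this integral a sign, so our proof applies whenever the omission is justified. On general connected domains the theorem is false, even for $\gamma=0$, by Example \ref{ex1}.
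\end{remark}

\begin{remark}[Comparison with information Gamma calculus]
In \cite{FL}, the nonlinear dissipation formula (Lemma 5) and the modified Hessian (Lemma 6) come first. A formula for the left side of \eqref{key} below is then found by linearization (Lemma 7). We go in the opposite direction, and use none of these lemmas. Our weight $\pi$ is fixed and our functional is quadratic, so the time derivative takes one integration by parts. The constants in \eqref{A} come from minimizing two quadratic polynomials in one variable.
\end{remark}

\section{Proof of Theorem \ref{thm1}}\label{sec3}
As in \cite{FL}, we work with classical solutions. We therefore take $\partial\Omega$ to be smooth until the appendix.

\subsection{Motivation}
Let $Lh=\Delta h-(\nabla U,\nabla h)=\pi^{-1}\nabla\cdot(\pi\nabla h)$. For smooth $g$ and $h$ with $\partial_nh=0$, the divergence theorem and \eqref{inv} give
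\begin{equation}\label{ibp}
\int g\,Lh\,d\pi=-\int(\nabla g,\nabla h)\,d\pi,\qquad\int(\gamma,\nabla g)\,d\pi=0 .
\end{equation}
For $u=p/\pi$ we have $\nabla p-pb=\pi(\nabla u+u\gamma)$, so \eqref{FPE} becomes
\begin{equation}\label{ueq}
\partial_tu=Lu+(\gamma,\nabla u),\qquad\partial_nu=0 .
\end{equation}
Where $u>0$, the function $w=\sqrt u$ solves the same equation with one more term:
\begin{equation}\label{weq}
\partial_tw=Lw+(\gamma,\nabla w)+\frac{\|\nabla w\|^2}{w},\qquad\partial_nw=0 .
\end{equation}
We must show that $\int\|\nabla w\|^2d\pi$ decays. The extra term will cost only the square of the second derivative in the direction of the gradient. We denote this derivative by
\[
h_{\nu\nu}=\frac{\nabla^2h(\nabla h,\nabla h)}{\|\nabla h\|^2},\qquad\text{with } h_{\nu\nu}=0\text{ where }\nabla h=0 .
\]

\subsection{A linear inequality}
\begin{lemma}\label{lem}
If $h\in C^\infty(\Omega)$ and $\partial_nh=0$, then
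\begin{equation}\label{key}
\int Lh\,\big(Lh+(\gamma,\nabla h)\big)\,d\pi\geq\int\Big(h_{\nu\nu}^2+\mathfrak R(\nabla h,\nabla h)\Big)d\pi .
\end{equation}
\end{lemma}

\begin{proof}
We first recall Reilly's formula. In $\int(Lh)^2d\pi=-\int(\nabla h,\nabla Lh)\,d\pi$, insert $\nabla Lh=L\nabla h-\nabla^2U\,\nabla h$ and integrate by parts once more:
\begin{equation}\label{Reilly}
\int(Lh)^2d\pi-\int\Big(\|\nabla^2h\|_{\mathrm F}^2+\nabla^2U(\nabla h,\nabla h)\Big)d\pi=-\int_{\partial\Omega}\nabla^2h(\nabla h,n)\,\pi\,dS\geq0 .
\end{equation}
Here $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. For the sign, differentiate $(\nabla h,n)=0$ along the tangent vector $\nabla h$. This gives $-\nabla^2h(\nabla h,n)=(\nabla h,D_{\nabla h}n)$, which is nonnegative by convexity.

Next, $\int\nabla^2h(\gamma,\nabla h)\,d\pi=0$, by \eqref{ibp} with $g=\frac12\|\nabla h\|^2$. It thus suffices to prove the pointwise bound
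\begin{equation}\label{pt}
\|\nabla^2h\|_{\mathrm F}^2+(\gamma,\nabla h)\,Lh-\nabla^2h(\gamma,\nabla h)\geq h_{\nu\nu}^2+A(\nabla h,\nabla h).
\end{equation}
This is trivial where $\nabla h=0$. At any other point, rotate the axes so that $\nabla h=se_1$, and write $h_{ij}=\partial_i\partial_jh$. Then $h_{\nu\nu}=h_{11}$, and this entry cancels from the drift terms:
\[
(\gamma,\nabla h)\Delta h-\nabla^2h(\gamma,\nabla h)=s\sum_{i\geq2}(\gamma_1h_{ii}-\gamma_ih_{1i}).
\]
Using $x^2+ax\geq-a^2/4$ and $2x^2-ax\geq-a^2/8$, we get
\begin{align*}
&\|\nabla^2h\|_{\mathrm F}^2+(\gamma,\nabla h)\Delta h-\nabla^2h(\gamma,\nabla h)\\
&\qquad\geq h_{11}^2+\sum_{i\geq2}\big(h_{ii}^2+s\gamma_1h_{ii}\big)+\sum_{i\geq2}\big(2h_{1i}^2-s\gamma_ih_{1i}\big)\\
&\qquad\geq h_{11}^2-\frac{d-1}4s^2\gamma_1^2-\frac18s^2\big(\|\gamma\|^2-\gamma_1^2\big).
\end{align*}
Subtract $(\gamma,\nabla h)(\nabla U,\nabla h)$ from both sides. Since $\frac{d-1}4-\frac18=\frac{2d-3}8$, the result is \eqref{pt}.
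\end{proof}

\subsection{Main proof}
We use the following textbook properties of the solution semigroup $P_t$ of \eqref{ueq}; see \cite{Br,LSU,Ou}. It preserves order and constants, is a contraction on $L^1(\pi)$, and is strongly continuous on $H^1$. If $0\leq u_0\in L^1$ and $u_0\not\equiv0$, then $P_tu_0$ is smooth and positive on $(0,\infty)\times\Omega$.

\begin{proof}[Proof of Theorem \ref{thm1}]
For $t>0$, let $w=\sqrt{P_tu_0}$ and $g=\|\nabla w\|^2/w$. By the quotient rule,
\[
(\nabla w,\nabla g)=2g\,w_{\nu\nu}-g^2\leq w_{\nu\nu}^2 .
\]
Hence \eqref{ibp}, \eqref{weq} and Lemma \ref{lem} give
\begin{equation}\label{main}
\begin{split}
-\frac12\frac d{dt}\int\|\nabla w\|^2d\pi&=\int Lw\,\partial_tw\,d\pi\\
&=\int Lw\,\big(Lw+(\gamma,\nabla w)\big)\,d\pi-\int(\nabla w,\nabla g)\,d\pi\\
&\geq\int\mathfrak R(\nabla w,\nabla w)\,d\pi\geq\lambda\int\|\nabla w\|^2d\pi .
\end{split}
\end{equation}
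So $e^{2\lambda t}E(P_tu_0)$ is nonincreasing for $t>0$, where $E(u)=\int\|\nabla\sqrt u\|^2d\pi$.

It remains to include $t=0$. Let $u_0=p_0/\pi$; we may assume $\sqrt{u_0}\in H^1$. The truncation $u^k=\min\{k,\max\{1/k,u_0\}\}$ lies in $H^1$, and $E(u^k)\leq E(u_0)$. As $t\downarrow0$ we have $P_tu^k\to u^k$ in $H^1$ with $P_tu^k\geq1/k$, so $E(P_tu^k)\to E(u^k)$. Since \eqref{main} does not use the normalization of $u_0$, it follows that
\[
E(P_tu^k)\leq e^{-2\lambda t}E(u_0).
\]
As $k\to\infty$, $P_tu^k\to P_tu_0$ in $L^1$, so the square roots converge in $L^2$. Lower semicontinuity of the Dirichlet integral gives $E(P_tu_0)\leq e^{-2\lambda t}E(u_0)$, which is the claim.
\end{proof}

\subsection{Connections with the Arnold--Carlen tensor}
The criterion of \cite{AC} has the same proof. The two identities in \eqref{ibp} give
\[
\int Lh\,(\gamma,\nabla h)\,d\pi=-\int\nabla\gamma(\nabla h,\nabla h)\,d\pi .
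\]
By \eqref{Reilly}, inequality \eqref{key} therefore also holds with $\nabla^2U-\frac12(\nabla\gamma+\nabla\gamma^{\mathsf T})$ in place of $\mathfrak R$. Hence so does Theorem \ref{thm1}.

\section{Non-reversible Poincar\'e inequality}\label{sec4}
Here Lemma \ref{lem} is combined with the classical eigenfunction argument of Lichnerowicz.

\begin{proof}[Proof of Theorem \ref{thm2}]
By \eqref{ibp} with $g=h^2/2$, we have $\int h\,(\gamma,\nabla h)\,d\pi=0$ for every $h$. So the claim is that the first positive Neumann eigenvalue $\mu$ of $-L$ is at least $\lambda$. Let $L\phi=-\mu\phi$ with $\partial_n\phi=0$ and $\int\phi^2d\pi=1$. For $h=\phi$, the left side of \eqref{key} equals $\mu^2$. The right side is at least $\lambda\int\|\nabla\phi\|^2d\pi=\lambda\mu$.
\end{proof}

\section{Examples}\label{sec5}
Two planar examples justify Remark \ref{rem1}. Suppose that $\phi$ is a Neumann eigenfunction of $-L$ with eigenvalue $\mu>0$, and that $(\gamma,\nabla\phi)=0$. For small $\epsilon>0$, the probability density $p_t=\pi(1+\epsilon e^{-\mu t}\phi)$ solves \eqref{FPE}, and
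\[
\lim_{t\to\infty}e^{2\mu t}\,\mathcal I(p_t\|\pi)=\epsilon^2\int\|\nabla\phi\|^2d\pi>0 .
\]
The conclusion of Theorem \ref{thm1} then fails for every $\lambda>\mu$. Below, $U$ is given up to its normalizing constant.

\begin{example}[A non-convex domain]\label{ex1}
Let $\Omega=\{x\in\mathbb R^2:2\leq\|x\|\leq3\}$, $U=\|x\|^2/2$ and $\gamma=0$. Then $\mathfrak R=\mathbb I$. The function $x_1$ has mean zero, Dirichlet integral $1$, and variance $\frac12\int\|x\|^2d\pi\geq2$. So the first positive eigenvalue satisfies $\mu\leq\frac12<1$.
\end{example}

\begin{example}[The sign of $A$]\label{ex2}
Let $\Omega$ be the unit disc, and let
\[
U=\tfrac12\big(1-e^{-40\|x\|^2}\big),\qquad\gamma=c\,(-x_2,x_1).
\]
Then \eqref{inv} holds. Since $U$ is smooth and even with $\nabla^2U(0)=40\,\mathbb I$, there is a constant $C$ such that $\nabla^2U\succeq(40-C\|x\|^2)\mathbb I$ and $\|\nabla U\|^2\leq C\|x\|^2$ on $\Omega$. For a unit vector $\xi$,
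\[
-A(\xi,\xi)=\frac18\|\gamma\|^2+\frac18(\gamma,\xi)^2+(\gamma,\xi)(\nabla U,\xi)\geq\frac{c^2}8\|x\|^2-2\|\nabla U\|^2 .
\]
Thus $\nabla^2U-A\succeq40\,\mathbb I$ once $c^2\geq24C$.

On the other hand, radial eigenfunctions satisfy $(\gamma,\nabla\phi)=0$. We bound the first positive radial eigenvalue $\mu$ with the test function $\|x\|^2$. For the uniform probability measure on the disc, this function has Dirichlet integral $2$ and variance $1/12$. The oscillation of $U$ is at most $1/2$, so $\mu\leq24\sqrt e<40$.
\end{example}

\section*{Appendix: Convex domains with corners}
On an arbitrary compact convex domain, solutions need not be smooth up to the boundary. We check that the same proof applies to weak solutions. Condition \eqref{inv} is now required almost everywhere on $\partial\Omega$. The operator $L$ is the self-adjoint operator on $L^2(\pi)$ defined by the first identity in \eqref{ibp} for all $g\in H^1$. We denote its domain by $D$.

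\subsection*{The linear inequality}
We claim that every $h\in D$ lies in $H^2$ and makes the left side of \eqref{Reilly} nonnegative. The argument is the approximation of \cite[Section 3.2]{Gr}.

Choose smooth convex domains $\Omega_k\supset\Omega$ converging to $\Omega$ in the Hausdorff distance. Choose smooth functions $F_k$, supported in the interior of $\Omega$, that converge to $F=h-Lh$ in $L^2$. Let $h_k$ be the smooth solution of $h_k-Lh_k=F_k$ on $\Omega_k$ with $\partial_nh_k=0$. Then
\begin{equation}\label{en}
\int_{\Omega_k}\big(h_k^2+\|\nabla h_k\|^2\big)e^{-U}dx=\int F_kh_k\,d\pi ,
\end{equation}
so these energies are bounded. Since $|\Omega_k\setminus\Omega|\to0$, we can pass to the limit in the weak formulation, and $h_k\rightharpoonup h$ in $H^1(\Omega)$. The right side of \eqref{en} then tends to $\int Fh\,d\pi=\int(h^2+\|\nabla h\|^2)\,d\pi$. Hence $h_k\to h$ strongly in $H^1(\Omega)$, and the energy on $\Omega_k\setminus\Omega$ tends to zero.

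Now apply \eqref{Reilly} to $h_k$ on $\Omega_k$. The terms containing $Lh_k=h_k-F_k$ and $\nabla^2U$ converge. The Hessian term is therefore bounded, and it is weakly lower semicontinuous. This proves the claim.

The second identity in \eqref{ibp} extends by density to $g\in W^{1,1}$, and so to $g=\frac12\|\nabla h\|^2$. Thus Lemma \ref{lem} holds for all $h\in D$, and Theorem \ref{thm2} follows as before.

\subsection*{The energy estimate}
The semigroup $P_t$ still preserves order and constants and contracts $L^1(\pi)$ \cite{Ou}. By the truncation step in the main proof, it is enough to treat $u_0\in H^1$ with $1/k\leq u_0\leq k$.

Let $\mathcal X=H^1(0,T;L^2)\cap L^2(0,T;D)$. We use two standard facts \cite[Th\'eor\`eme 3.6 and Lemme 3.3]{Br}.
\begin{itemize}
\item[(a)] If $v_0\in H^1$ and $F\in L^2(0,T;L^2)$, then the solution of $\partial_tv=Lv+F$ with $v(0)=v_0$ belongs to $\mathcal X$.
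\item[(b)] If $v\in\mathcal X$, then $\int\|\nabla v\|^2d\pi$ is absolutely continuous on $[0,T]$, with derivative $-2\int Lv\,\partial_tv\,d\pi$.
\end{itemize}
By (a) with $F=(\gamma,\nabla u)$, the weak solution $u=P_tu_0$ lies in $\mathcal X$. It therefore lies in $L^2(0,T;H^2)$, by the claim above. We also have $1/k\leq u\leq k$, and the Gagliardo--Nirenberg inequality gives $\|\nabla u\|_{L^4}^2\leq C\|u\|_{L^\infty}\|u\|_{H^2}$.

With $w=\sqrt u$, it follows that $g=\|\nabla w\|^2/w$, $Lw=Lu/(2w)-g$ and $\partial_tw$ all lie in $L^2(0,T;L^2)$. So $w\in\mathcal X$, and $w$ solves \eqref{weq}. For almost every $t$ we have $\nabla w\in L^4$ and $g\in L^2\cap W^{1,4/3}$, so $\int g\,Lw\,d\pi=-\int(\nabla g,\nabla w)\,d\pi$ by density. Thus \eqref{main} holds for almost every $t$. By (b), it can be integrated from $t=0$, which proves Theorem \ref{thm1}.

\end{document}
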